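\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, stmaryrd, hyperref}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\dist}[1]{\langle #1\rangle}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\step}[1]{\smallskip\underline{#1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Logarithmic growth of the control time near rational targets for a viscous Burgers-particle system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a point mass immersed in a viscous Burgers fluid on $(0,1)$ and controlled by a force on the mass. It is known that the system can be brought to rest within distance $\eps$ of any target, in a time independent of the initial data. We prove that this time cannot in general be made independent of $\eps$, however large the force. For every rational target $p/q$ (in lowest terms), the optimal time is of exact order $\log(1/\eps)$. It is equivalent to $2\log(1/\eps)/(\pi^2q^2)$ if $\lfloor p\sqrt2\rfloor$ and $\lfloor (q-p)\sqrt2\rfloor$ are even and $q$ is large, depending on the distance from the target to the walls. For irrational targets the optimal time is $o(\log(1/\eps))$, but it still tends to infinity when a series of Brjuno type diverges. No nonconstant solution can stop at such a target. These targets form a residual set, which contains points where the linearized system is null controllable in any positive time.
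\end{abstract}

\noindent{\bf Keywords.} Fluid-structure interaction, minimal control time, viscous Burgers equation, small divisors\\
\noindent{\bf AMS subject classifications.} 35Q35, 35R37, 93B05, 93C20, 11J70.

\tableofcontents

\section{Introduction and main results}
This work concerns the time needed to stop a particle, together with the fluid around it, near a prescribed point. The model is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_tu-\partial_{xx}u+u\partial_xu=0, & t\in(0,T),\ x\in(0,1)\setminus\{h(t)\},\\[1mm]
u(t,0)=u(t,1)=0,\quad u(t,h(t))=h'(t), & t\in(0,T),\\[1mm]
mh''(t)=\jump{\partial_xu}(t,h(t))+g(t), & t\in(0,T),\\[1mm]
u(0,\cdot)=u_0,\quad h(0)=h_0,\quad h'(0)=\ell_0.
\end{array}\right.
\end{equation}
Here $u$ is the velocity of the fluid, $h$ and $m>0$ are the position and the mass of the particle, and the force $g$ is the control. We write $\jump f(x)=f(x^+)-f(x^-)$.

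The uncontrolled model is due to V\'azquez and Zuazua \cite{VZ}. Its local null controllability from the boundary was proved by Doubova and Fern\'andez-Cara \cite{DF} with two controls, and by Liu, Takahashi and Tucsnak \cite{LTT} with one. For a force on the particle, C\^indea, Micu, Roven\c ta and Tucsnak \cite{CMRT} obtained local exact controllability to rest at irrational algebraic positions. They deduced that any state can be brought to rest near any target, in a time depending on the state. Tucsnak and Xu \cite{TX} proved global exponential stabilization. Ramaswamy, Roy and Takahashi removed the dependence of the time on the state:

\begin{Theorem}[\cite{RRT}]\label{known}
Let $\eps>0$ and $h_T\in(0,1)$. There is $T>0$ such that every $(h_0,\ell_0,u_0)\in(0,1)\times\mathbb R\times L^2(0,1)$ can be steered by some $g\in L^2(0,T)$ to
\begin{equation}\label{goal}
|h(T)-h_T|<\eps,\qquad h'(T)=0,\qquad u(T,\cdot)=0.
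\end{equation}
\end{Theorem}

Let $T_*(\eps,h_T)$ be the infimum of these times. Whether $T_*=0$ is asked in \cite{RRT}, and we know of no earlier lower bound for \eqref{sys}. For the Burgers equation without particle, there are obstructions to global controllability with boundary or localized controls \cite{GI,FG}, although one boundary control brings all data exactly to zero in a fixed time \cite{Coron}. With a scalar source as control, Marbach \cite{Marbach} found a quadratic obstruction to local null controllability in small time, and Nguyen and Tran \cite{NT} extended it to any time. Both of these results concern small controls.

Our aim is to show that $T_*$ is not even bounded as $\eps\to0$, and to find its growth. We call a fraction $p/q\in(0,1)$ in lowest terms \emph{admissible} if
\[
\lfloor p\sqrt2\rfloor\quad\text{and}\quad\lfloor(q-p)\sqrt2\rfloor\quad\text{are both even}.
\]

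\begin{Theorem}\label{main}
Let $h_T=p/q\in(0,1)$ be in lowest terms.
\begin{enumerate}
\item[(i)] There is $c>0$ such that
\[
c\leq\liminf_{\eps\to0}\frac{T_*(\eps,h_T)}{\log(1/\eps)}\leq\limsup_{\eps\to0}\frac{T_*(\eps,h_T)}{\log(1/\eps)}\leq\frac{2}{\pi^2q^2}.
\]
\item[(ii)] For each $a_0\in(0,1/2)$ there is $q_0$ such that, if $h_T\in(a_0,1-a_0)$ is admissible and $q\geq q_0$, then
\[
T_*(\eps,h_T)\sim\frac{2}{\pi^2q^2}\log\frac1\eps\qquad\text{as }\eps\to0.
\]
\end{enumerate}
Moreover, (i) holds for the minimal time of each single initial state with $h_0\neq h_T$, with $c=c(h_0,h_T)$, and (ii) holds for each single initial state with $|h_0-h_T|\geq a_0$.
\end{Theorem}

For an irrational target, the delays caused by its rational approximations add up. If $p_j/q_j$ are the convergents of the continued fraction of $a\in(0,1)\setminus\mathbb Q$, we set
\[
\mathcal B(a)=\sum_{j\,:\ p_j/q_j\text{ admissible}}\frac{\log q_{j+1}}{q_j^2}.
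\]

\begin{Theorem}\label{irr}
Let $h_T\in(0,1)$ be irrational.
\begin{enumerate}
\item[(i)] We have $T_*(\eps,h_T)=o(\log(1/\eps))$ as $\eps\to0$.
\item[(ii)] If $\mathcal B(h_T)=\infty$, then $T_*(\eps,h_T)\to\infty$ as $\eps\to0$. Moreover, for any $T>0$ and $g\in L^2(0,T)$, a solution with $h(T)=h_T$ and $u(T,\cdot)=0$ satisfies $h\equiv h_T$ and $u\equiv0$.
\item[(iii)] The set $\{\mathcal B=\infty\}$ is a dense $G_\delta$ subset of $(0,1)$. It contains a dense set of points at which the linearization \eqref{lin} of \eqref{sys} is null controllable, position included, in every positive time.
\end{enumerate}
\end{Theorem}

Dolecki \cite{Dol} showed that pointwise control of the linear heat equation has a minimal time, governed by $\limsup_j q_j^{-2}\log q_{j+1}$. By (iii), the obstruction found here is a nonlinear one. It involves a sum, like the Brjuno condition in holomorphic dynamics \cite{Yoc}.

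The lower bounds have two ingredients. The first is a quadratic estimate for the mode of frequency $n\pi$, on which the force barely acts when $nh$ is close to an integer. We find its sign with a Plancherel identity weighted by half the eigenvalue. This device is taken from \cite{NT}, which builds on \cite{CKN}, and it explains the number $\sqrt2$. The estimate applies only near rest, so it does not exclude a violent manoeuvre that ends abruptly near the target. The second ingredient, which is the main point, excludes this: \emph{a solution which is very close to rest was already close to rest shortly before, with constants independent of the control}. We prove it with the Hopf--Cole transform (used for obstructions in \cite{GI}), exponential weights as in \cite{Davies}, and a blow-up argument ending with the backward uniqueness theorem of \cite{ESS}. For the upper bounds we start as in \cite{RRT}, then use the moment method \cite{FR} and a time iteration of the kind found in \cite{ACU,Mnotes}.

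We do not determine the constant for the rational targets not covered by Theorem \ref{main}(ii). Our $c$ and $q_0$ are not explicit, since we use compactness.

Section \ref{sec:pre} sets up the notation and states three propositions. Section \ref{sec:proof} deduces both theorems from them. The propositions are proved in Sections \ref{sec:heat}--\ref{sec:low}.

\section{Preliminaries}\label{sec:pre}
Solutions are the weak solutions of \cite[Definition 2.1]{RRT}. As there, they are considered only while the particle does not touch the walls. For the lower bounds we use only the first two lines of \eqref{sys} and the regularity
\[
h\in H^1(0,T),\quad 0<h<1\text{ on }[0,T],\quad u\in C^0([0,T];L^2(0,1))\cap L^2(0,T;H^1_0(0,1)).
\]
We say that a solution \emph{stops at $a$} at time $T$ if $h(T)=a$ and $u(T,\cdot)=0$. We then extend it by $h=a$, $u=0$ for $t>T$. We write $\|\cdot\|$ for the $L^2$ norm in space and $\dist s$ for the distance from $s$ to $\mathbb Z$.

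Consider a solution that stops at $a$. In each of the two \emph{chambers} $I_-(t)=(0,h(t))$ and $I_+(t)=(h(t),1)$ there is a potential $U$ with $U_x=u$ and $U_t=u_x-u^2/2$. It is continuous up to the boundary of the chamber, because $u\in C^0(L^2)$ and $U_t\in L^2$. We normalize it by $U(T,\cdot)=0$ and set
\[
\ph=e^{-U/2}>0,\qquad\psi=\ph-1,\qquad\rho=\ph^2.
\]
These functions may jump at the particle, and their derivatives are always taken inside the chambers. We have $\ph_t=\ph_{xx}\in L^2$, with $\ph_x=0$ at the walls and $2\ph_x+h'\ph=0$ on both sides of the particle. The last condition cancels the boundary term in the transport formula. Thus, for every Lipschitz function $\zeta(t,x)$,
\begin{equation}\label{mass}
\frac{d}{dt}\int_{I_\pm}\rho\zeta=\int_{I_\pm}\left(\rho\zeta_t-2\ph\ph_x\zeta_x-2\ph_x^2\zeta\right).
\end{equation}
If $\zeta$ is smooth and $\zeta_t+\zeta_{xx}=0$, adding the two identities and integrating by parts gives
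\begin{equation}\label{test}
\frac{d}{dt}\int_0^1(\rho-1)\zeta=-2\int_0^1\ph_x^2\zeta+\jump\rho\,\zeta_x(t,h(t))-\Big[(\rho-1)\zeta_x\Big]_{x=0}^{x=1}.
\end{equation}
We measure the distance to rest by the continuous functions
\[
N(t)=\|\psi(t)\|,\qquad D_\pm(t)=2\int_t^\infty\!\!\int_{I_\pm}\ph_x^2,\qquad D=D_-+D_+.
\]
Taking $\zeta=1$ in \eqref{mass}, we get
\begin{equation}\label{balance}
h-a=D_--\int_{I_-}(2\psi+\psi^2),\qquad D=\int_0^1(2\psi+\psi^2).
\end{equation}
In particular,
\begin{equation}\label{DN}
D\leq3N\quad\text{and}\quad|h-a|\leq6N\qquad\text{whenever }N\leq1.
\end{equation}

\begin{Proposition}\label{holder}
There is an absolute constant $C_0\geq1$ with the following property. If a solution stops, and $1/2\leq\ph(t_1,\cdot)\leq2$ at some time $t_1$, then
\[
|h(t)-h(t_1)|\leq C_0\sqrt{t_1-t}\qquad(0\leq t\leq t_1).
\]
\end{Proposition}

With $t_1=T$, this already shows that $T_*(\eps,h_T)>0$ for every target and every $\eps<1/2$.

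\begin{Def}
An integer $n\geq1$ is \emph{adapted} to $a\in(0,1)$ if $\sin(\sqrt2\pi na)>\frac1{2n}$ and $\sin(\sqrt2\pi n(1-a))>\frac1{2n}$.
\end{Def}

This is an open condition on $a$. If $P\geq1$ is an integer and $\lfloor P\sqrt2\rfloor$ is even, then, since $2P^2$ is not a square,
\begin{equation}\label{margin}
\sin(\sqrt2\pi P)\geq2\dist{P\sqrt2}\geq\frac{2}{2\sqrt2P+1/2}\geq\frac3{5P}.
\end{equation}

\begin{Proposition}\label{back}
For all $a_0,t_*>0$ there is $n_0$ with the following property. Consider a solution that stops at $a\in[a_0,1-a_0]$ and an integer $n\geq n_0$ adapted to $a$. Let $t_2\geq0$ and $\delta>0$ satisfy
\[
\dist{na}^2\leq\delta,\qquad N\leq\delta\ \text{ on }[t_2,\infty),\qquad\Delta:=\frac{\log(1/\delta)}{\pi^2n^2}-\frac1n\geq0.
\]
Then $N(t)\leq(\pi n)^{-15}$ for all $t\geq\max(t_*,t_2-\Delta)$.
\end{Proposition}

For the upper bounds we straighten the chambers as in \cite[Section 4]{RRT}. For $y\in(0,1)$, set
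\[
V^-=u(t,hy)-h'y,\qquad V^+=-u(t,1-(1-h)y)+h'y.
\]
With $L=h$ for $V^-$ and $L=1-h$ for $V^+$, the fluid equation becomes
\begin{equation}\label{V}
V_t-L^{-2}V_{yy}+L^{-1}(VV_y+L'V)+L''y=0,\qquad V(t,0)=V(t,1)=0.
\end{equation}
The state relative to rest at $a$ is $Z=(\eta,\eta',V^-,V^+)$, where $\eta=h-a$. We write $|Z|$ for its norm in $\mathbb R^2\times H^1_0(0,1)^2$. We may take $w=h''$ as the control and read $g$ from Newton's law. The linearized system, in the same state space, is then
\begin{equation}\label{lin}
\eta''=w,\qquad V^-_t=a^{-2}V^-_{yy}-wy,\qquad V^+_t=(1-a)^{-2}V^+_{yy}+wy.
\end{equation}
Its nonzero decay rates form the set $\Sigma(a)=\{(k\pi/L)^2\,;\ k\geq1,\ L\in\{a,1-a\}\}$.

\begin{Proposition}\label{onestep}
For each $a_0>0$ there is $C=C(a_0,m)>0$ with the following property. Let $a\in[a_0,1-a_0]$, $\tau\in(0,1]$ and $\Lambda\in(0,\infty]$ be such that
\[
K=K(\tau,\Lambda,a):=e^{C/\tau^2}\Big(1+\sum_{\mu\in\Sigma(a),\ \mu<\Lambda}\frac{e^{-\mu\tau/2}}{|\sin\sqrt\mu|}\Big)<\infty.
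\]
If $K|Z(0)|\leq1$, there is a control such that the solution of \eqref{sys} satisfies
\[
\|g\|_{L^2(0,\tau)}+\sup_{[0,\tau]}|Z|\leq K|Z(0)|,\qquad|Z(\tau)|\leq e^{-\Lambda\tau}|Z(0)|+K^2|Z(0)|^2.
\]
If $\Lambda=\infty$, then \eqref{lin} is also null controllable in time $\tau$.
\end{Proposition}

Let $\sqrt\mu=k\pi/L$ and let $n\geq1$ be an integer nearest to $k/L$. Then $\mu\geq2n^2$ and $|\sin\sqrt\mu|\geq2|k-nL|\geq2\dist{na}$. Each $n$ arises at most twice, so
\begin{equation}\label{cost}
K(\tau,\infty,a)\leq e^{C/\tau^2}\Big(1+\sum_{n\geq1}\frac{e^{-n^2\tau}}{\dist{na}}\Big).
\end{equation}

For the heat equation we use the classical interior estimates, analyticity in $x$, Harnack's inequality, and the following special case of the theorem of Escauriaza, Seregin and \v Sver\'ak.

\begin{Theorem}[\cite{ESS}]\label{BU}
Let $v$ be a smooth bounded solution of $v_t=v_{xx}$ on $[-R,0]\times[0,\infty)$. If $v(0,\cdot)=0$, then $v=0$. No boundary condition is required at $x=0$.
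\end{Theorem}

\section{Proof of Theorems \ref{main} and \ref{irr}}\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{main}]
We prove the lower bounds in Steps 1 and 2 and the upper bound in Steps 3 to 5.

\step{Step 1: The solution is not close to rest from the start.}
Fix $a_0,d_0>0$ and define $t_*$ by $C_0\sqrt{2t_*}=d_0/2$. There is $\nu=\nu(a_0,d_0)>0$ such that, for any solution that stops at $a\in[a_0,1-a_0]$,
\begin{equation}\label{start}
N\leq\nu\ \text{ on }[t_*,\infty)\quad\Longrightarrow\quad|h_0-a|\leq3d_0/4.
\end{equation}
Indeed, by \eqref{DN} there is $t_1\in[t_*,2t_*]$ with $\|\ph_x(t_1)\|^2\leq3\nu/(2t_*)$, and $|h(t_1)-a|\leq6\nu$. For $\nu$ small, the Sobolev inequality in each chamber gives $\|\psi(t_1)\|_\infty\leq1/2$. Proposition \ref{holder} then gives $|h_0-a|\leq d_0/2+6\nu$. We take $n_0=n_0(a_0,d_0)$ from Proposition \ref{back}, so large that $(\pi n_0)^{-15}\leq\nu$.

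\step{Step 2: Lower bounds.}
Assume that $h_T=p/q\in(a_0,1-a_0)$ and $|h_0-h_T|\geq d_0$. Let $n\geq n_0$ be a multiple of $q$ adapted to $h_T$. Suppose that \eqref{goal} holds, and set $a=h(T)$. For $\eps$ small, $n$ is adapted to $a$, $\dist{na}<n\eps$ and $|h_0-a|>3d_0/4$. We apply Proposition \ref{back} with $t_2=T$ and $\delta=(n\eps)^2$. By \eqref{start} we must have $T-\Delta>t_*$. Hence
\begin{equation}\label{lower}
T\geq\frac{2}{\pi^2n^2}\log\frac1{n\eps}-\frac1n.
\end{equation}
There are arbitrarily large $k$ for which the fractional part of $k/\sqrt2$ lies in $(0,\frac1{2q})$. For such $k$, both $\lfloor kp\sqrt2\rfloor$ and $\lfloor k(q-p)\sqrt2\rfloor$ are even, so $n=kq$ is adapted to $h_T$ by \eqref{margin}. This proves the lower bound in (i). For (ii), take $d_0=a_0$, $q_0=n_0$ and $n=q$.

\step{Step 3: Choice of the final position.}
The set of $a\in(0,1)$ such that $\dist{na}<\eps/(4n^2)$ for some $n\geq1$ has measure less than $\eps$. So for $\eps$ small there is $a$ outside this set with $|a-h_T|<\eps$. By \eqref{cost},
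\begin{equation}\label{costeps}
K(\tau,\infty,a)\leq\eps^{-1}e^{C/\tau^2},
\end{equation}
with $C$ independent of $\eps$. Steps 1 and 2 of the proof in \cite[Section 3]{RRT} work for any $a\in(0,1)$. They bring any initial state to $h(1)=a$, $h'(1)=0$, $u(1,\cdot)\in H^1_0(0,1)$. We then hold the particle at $a$. By \cite[Lemma 9]{Coron}, used as in Step 3 of \cite{RRT}, we have $|u(t,x)|\leq1/(t-1)$. The energy identity gives $\int_t^{t+1}\|u_x\|^2\leq(t-1)^{-2}$. So for any $r>0$ we reach $|Z|\leq r$ in a time bounded in terms of $r$ only.

\step{Step 4: Decay at any rate below $\pi^2q^2$.}
Fix $0<\Lambda'<\Lambda<\pi^2q^2$. If $\mu\in\Sigma(h_T)$ and $\sin\sqrt\mu=0$, then $\sqrt\mu=n\pi$ with $nh_T\in\mathbb Z$, so $\mu\geq\pi^2q^2$. Hence $K(1,\Lambda,a)$ is bounded for $a$ near $h_T$. By Proposition \ref{onestep} there is $r>0$, independent of $\eps$, such that a state with $|Z|\leq r$ can be reduced by the factor $e^{-\Lambda'}$ in unit time. For any fixed $c_1>0$ we thus reach $|Z|\leq c_1\eps^2$ in a total time at most $C+(2/\Lambda')\log(1/\eps)$.

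\step{Step 5: Exact stop.}
We now apply Proposition \ref{onestep} with $\Lambda=\infty$ on successive intervals of lengths $j^{-2}$, $j\geq1$. Let $\eps^2y_j$ be the value of $|Z|$ at the beginning of the $j$-th interval. By \eqref{costeps}, this step is allowed if $e^{Cj^4}y_j\leq1$, and then $y_{j+1}\leq e^{2Cj^4}y_j^2$. By induction,
\[
2^{-j}\log y_j\leq\tfrac12\log c_1+C\sum_{i\geq1}i^42^{-i}.
\]
If $c_1$ is small, all the steps are therefore allowed and $\sum_je^{Cj^4}y_j<\infty$. The concatenated control is in $L^2$, and $Z$ tends to $0$ after the time $\pi^2/6$. The system then stays at rest with $g=0$. All the bounds are independent of the initial state, so
\[
\limsup_{\eps\to0}\frac{T_*(\eps,h_T)}{\log(1/\eps)}\leq\frac2{\Lambda'}.
\]
We conclude by letting $\Lambda'\to\pi^2q^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{irr}]
If $h_T$ is irrational, then $\sin\sqrt\mu\neq0$ on $\Sigma(h_T)$. Steps 3 to 5 above then apply with any finite $\Lambda$, which proves (i).

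\step{Proof of (ii).}
Fix $a_0$ with $h_T\in(a_0,1-a_0)$, and let $t_*$ and $n_0$ be as in Proposition \ref{back}. Set
\[
\Delta_j=\frac{2\log q_{j+1}}{\pi^2q_j^2}-\frac1{q_j},\qquad\mathcal J=\{j\,;\ p_j/q_j\text{ admissible},\ q_j\geq n_0,\ \Delta_j\geq0\}.
\]
Since $\sum1/q_j<\infty$, we have $\sum_{j\in\mathcal J}\Delta_j=\infty$. Let $\mathcal F\subset\mathcal J$ be finite and nonempty. If $a$ is close enough to $h_T$, then $|q_ja-p_j|<1/q_{j+1}$ for all $j\in\mathcal F$. The condition $\Delta_j\geq0$ implies $q_{j+1}\geq50q_j$, so $q_j$ is adapted to $a$ by \eqref{margin}.

Consider a solution that stops at $a$ at time $T$. We apply Proposition \ref{back} with $n=q_j$ and $\delta=q_{j+1}^{-2}$, for $j\in\mathcal F$ in decreasing order. Each conclusion supplies the next hypothesis, since $(\pi q_{j'})^{-15}\leq q_{j+1}^{-2}$ for $j'>j$. We obtain
\[
N(t)\leq(\pi n_0)^{-15}\qquad\text{for }t\geq\max\Big(t_*,\,T-\sum_{j\in\mathcal F}\Delta_j\Big).
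\]
With $t_*$ and $n_0$ chosen as in Step 1 and $|h_0-h_T|\geq d_0$, \eqref{start} gives $\liminf_{\eps\to0}T_*(\eps,h_T)\geq\sum_{\mathcal F}\Delta_j$. This sum is arbitrarily large. If $a=h_T$, we may take the sum larger than $T$, with $t_*$ arbitrarily small and $n_0$ arbitrarily large. Then $N\equiv0$, so $u\equiv0$ and $h\equiv h_T$.

\step{Proof of (iii).}
We extend any finite continued fraction as follows. Suppose that the last two convergents are $p'/q'$ and $p/q=p_j/q_j$, with $q\geq4$. The next one, $(kp+p')/(kq+q')$, is admissible if $s=k/\sqrt2$ satisfies
\[
\big(ps+p'/\sqrt2,\ (q-p)s+(q'-p')/\sqrt2\big)\in(0,1/2)^2\pmod{\mathbb Z^2}.
\]
As $s$ varies in $\mathbb R$, this point describes a whole level set of $(x,y)\mapsto(q-p)x-py$ modulo $1$, because $p$ and $q-p$ are coprime. Since $q\geq4$, every level set meets $[1/8,3/8]^2$. So the condition holds on an interval of values of $s$, modulo $1$, of length $1/(4q)$. As $1/\sqrt2$ is badly approximable, any $Cq$ consecutive integers contain a suitable $k$. We choose one with $0\leq k-e^{q_j^2/j}\leq Cq_j$.

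This produces a dense set of numbers $a$ whose convergents are eventually all admissible and satisfy $q_j^{-2}\log q_{j+1}\sim1/j$. For them $\mathcal B(a)=\infty$. Moreover $\dist{na}\geq1/(2q_{j+1})$ for $q_j\leq n<q_{j+1}$, so $\dist{na}\geq e^{-o(n^2)}$. By \eqref{cost} and Proposition \ref{onestep}, system \eqref{lin} is null controllable in every positive time. Finally, the partial sums of $\mathcal B$ are locally constant on the irrationals, so $\{\mathcal B=\infty\}$ is a $G_\delta$ set.
\end{proof}

\section{Heat equation in an arbitrarily moving domain}\label{sec:heat}
In this section we prove Proposition \ref{holder}. No bound on the speed of the particle is available, so we begin with a compactness result that needs none.

\begin{Lemma}\label{compact}
Let $J$ and $B$ be nonempty bounded open intervals. Let $\ph_n\geq0$ solve the heat equation in $\{t\in J,\ \alpha_n(t)<x<\beta_n(t)\}\supset J\times B$, where $\alpha_n,\beta_n$ are continuous. Extend $\ph_n$ and $\partial_x\ph_n$ by zero. Assume that
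\begin{equation}\label{local}
\int\ph_n^2(t')\zeta^2\leq\int\ph_n^2(t)\zeta^2+2\int_t^{t'}\!\!\int\ph_n^2\zeta'^2\qquad(t<t',\ \zeta\in C^1_c(\mathbb R)),
\end{equation}
and that $\sup_J\int_{-R}^R\ph_n^2+\int_J\int_{-R}^R(\partial_x\ph_n)^2$ is bounded for each $R$. If $\ph_n$ converges in $L^2(J\times B)$ to a constant $c$, then $(\ph_n^2-c^2)_+\to0$ in $L^1(J\times(-R,R))$ for each $R$.
\end{Lemma}

Note that \eqref{local} follows in each chamber from \eqref{mass}, applied to $\zeta^2$.

\begin{proof}
We may pass to subsequences, and by symmetry it suffices to consider $x>\inf B$. By the Sobolev inequality, $\ph_n$ is bounded in $L^2(J;L^\infty(-R,R))$, hence in $L^4(J\times(-R,R))$. So $\ph_n^2$ converges weakly in $L^2(J\times(-R,R))$, for every $R$, to some function $f\geq0$. By compactness of $\Gamma$-convergence, we may also assume that $\beta_n$ $\Gamma$-converges to a lower semicontinuous function $\beta:J\to[\sup B,\infty]$. This means that $\liminf\beta_n(t_n)\geq\beta(t)$ whenever $t_n\to t$, and that $\beta_n(t_n)\to\beta(t)$ for some $t_n\to t$.

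Every compact subset of the open set $O=\{\inf B<x<\beta(t)\}$ lies in the domain of $\ph_n$ for large $n$. Thus $\ph_n$ converges locally uniformly in $O$ to a solution of the heat equation, which equals $c$ by analyticity in $x$. By equi-integrability, $\ph_n^2\to c^2$ in $L^1$ on bounded parts of $O$.

Now let $\zeta\in C^1_c$ be supported in $(\beta(t),\infty)$, and take $t_n\to t$ with $\beta_n(t_n)\to\beta(t)$. Then $\ph_n(t_n)\zeta=0$ for large $n$. By \eqref{local}, $\int f(t')\zeta^2\leq C_\zeta(t'-t)$ for almost every $t'>t$. Take for $t$ a Lebesgue point of $\int f\zeta^2$ for a countable family of bumps $\zeta$, one for each rational interval. We find that $f=0$ almost everywhere in $\{x>\beta(t)\}$. Since $\ph_n^2\geq0$, it tends to $0$ in $L^1$ on bounded parts of this set. The graph of $\beta$ has measure zero, so the proof is complete.
\end{proof}

The next lemma concerns one chamber after a parabolic rescaling, so $h$ need not be less than $1$.

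\begin{Lemma}\label{harnack}
Let $\ph>0$ be continuous on $\{0\leq t\leq1,\ 0\leq x\leq h(t)\}$, solve the heat equation with $\ph_x(t,0)=0$, and satisfy \eqref{mass} on $(0,h(t))$. Let $b=h(0)$, $K\geq1$ and $\xi(t)=(b-K\sqrt t)_+$. Assume that
\[
h(t)\geq\xi(t)+\sqrt t\quad(0\leq t\leq1),\qquad\ph(1,\cdot)\leq2.
\]
Then $\int_0^{h(t)}\rho(t,x)e^{x-b}\,dx\leq C(K)$ for $1/2\leq t\leq1$.
\end{Lemma}

\begin{proof}
We extend $\ph$ evenly to $(-h(t),h(t))$. Constants depend only on $K$.

\step{Step 1: A bound away from the particle.}
Let $S(t)$ be the supremum of $\ph(t,x)$ over $|x|\leq\xi(t)+\sqrt t/2$. Take $c>0$ small and $t'\leq1$ with $1+c\leq t'/t\leq1+2c$. For such an $x$, the cylinder $[(1-c)t,t']\times[x-\sqrt t/4,x+\sqrt t/4]$ lies in the domain. Moreover, there is $x'$ with $|x'-x|\leq\sqrt t/8$ and $|x'|\leq\xi(t')+\sqrt{t'}/2$. Harnack's inequality gives $S(t)\leq CS(t')$. Iterating up to time $1$, we find $\gamma>0$ such that
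\begin{equation}\label{poly}
\rho(t,x)\leq Ct^{-\gamma}\qquad\text{for }0<t\leq1/2,\quad|x|\leq\xi(t)+\sqrt t/2.
\end{equation}

\step{Step 2: Choice of a scale.}
Set
\[
W(t,x)=\exp\Big(\frac{(x-b)_+}{\sqrt t}-(b-x)_+\Big),\qquad E(t)=\int_0^{h(t)}\rho W.
\]
Since $W_x^2\leq W^2/t$, identity \eqref{mass} gives
\begin{equation}\label{E}
E'+\int_0^h\ph_x^2W+\frac1{2t}\int_0^h\frac{(x-b)_+}{\sqrt t}\,\rho W\leq\frac Et.
\end{equation}
In particular $E(t)/t$ is nonincreasing. The same computation on $[0,\sigma]$ with the frozen weight $W(\sigma,\cdot)$ gives $E(\sigma)\leq e\int_0^b\rho(0,x)\,dx$. Hence $t^\gamma E(t)$ attains its maximum $A$ over $(0,1/2]$ at some $\sigma$. Since $W\geq e^{x-b}$ and $E(t)/t$ is nonincreasing, it suffices to prove that $A\leq C$.

On $[\sigma/2,\sigma]$ we have $E(\sigma)/2\leq E\leq2^\gamma E(\sigma)$. By \eqref{E}, the time integrals over $[\sigma/2,\sigma]$ of its second and third terms are at most $CE(\sigma)$.

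\step{Step 3: Contradiction.}
Suppose that $A\to\infty$ along a sequence of solutions. Let $R\geq K$. We split
\[
\frac1{\sigma E(\sigma)}\int_{\sigma/2}^\sigma\int_0^h\rho W\geq\frac14
\]
into three parts. The region $x>b+R\sqrt\sigma$ contributes at most $C/R$, by Step 2. In the region $0<x<b-R\sqrt\sigma$, \eqref{poly} gives $\rho W\leq C\sigma^{-\gamma}e^{x-b}$, so it contributes at most $C/A$. For the remaining region, consider
\[
\big(\sqrt\sigma/E(\sigma)\big)^{1/2}\,\ph\big(\sigma t,\xi(\sigma)+\sqrt\sigma x\big),\qquad t\in(1/2,1).
\]
We have $|\xi(\sigma)-b|\leq K\sqrt\sigma$, and $W$ is bounded above and below where $|x-b|/\sqrt\sigma$ is bounded. So these functions satisfy the bounds of Lemma \ref{compact}, by Step 2 and evenness. By \eqref{poly}, their squares are at most $C/A$ for $|x|<1/4$. Lemma \ref{compact} with $c=0$ shows that the remaining region contributes $o(1)$. For $R$ large this is a contradiction.
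\end{proof}

\begin{proof}[Proof of Proposition \ref{holder}]
Let $s$ minimize $r\mapsto h(r)^2-r$ on $[t,t_1]$, and set $b=h(s)$. Then $b\leq h(t)+\sqrt{t_1-t}$, and
\[
h(s+r)\geq\max(b,\sqrt r)=(b-\sqrt r)_++\sqrt r\qquad(0\leq r\leq t_1-s).
\]
If $s<t_1$, we rescale $[s,t_1]$ parabolically to $[0,1]$ and apply Lemma \ref{harnack} with $K=1$. Since $\rho(t_1,\cdot)\geq1/4$, it gives $h(t_1)-b\leq C\sqrt{t_1-s}$. This is trivial if $s=t_1$. Hence $h(t_1)-h(t)\leq C_0\sqrt{t_1-t}$. The other chamber gives the opposite inequality.
\end{proof}

\section{The system cannot stop abruptly}\label{sec:stop}
\begin{Proposition}\label{abrupt}
For all $a_0,t_*>0$ and every integer $k\geq1$, there is $\tau_k\in(0,t_*)$ with the following property. Consider a solution that stops at $a\in[a_0,1-a_0]$. If $t_1\geq t_*$, $0<\tau\leq\tau_k$ and $\|\psi(t_1)\|_\infty\leq e^{-1/\tau}$, then $N\leq\tau^k$ on $[t_1-\tau,t_1]$.
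\end{Proposition}

\begin{proof}
Constants depend only on $a_0$, $t_*$ and $k$. For $\tau$ small, Proposition \ref{holder} applies at $t_1$, and $h(t_1)\in[a_0/2,1-a_0/2]$ by \eqref{DN}. In Steps 1 to 5 we prove that, for every $k$,
\begin{equation}\label{Dk}
D(t_1-\tau)\leq\tau^k\qquad\text{if $\tau$ is small enough}.
\end{equation}

\step{Step 1: A first bound on $D$.}
Fix $l>0$ with $l^2<t_*$ and $(C_0+1)l\leq a_0/2$, and set $\tau_0=l^2/4$. Let $s$ minimize $h(r)-h(t_1)+5C_0(r-t_1)/l$ over $r\in[t_1-l^2,t_1]$. By Proposition \ref{holder}, this function is at most $-4C_0l$ at the left endpoint, and at least $-\frac72C_0l$ on the right half of the interval. Hence $s<t_1-2\tau_0$. Also $h\geq l$ on the whole interval. It follows that
\[
h(s+r)\geq\max\big(h(s)-5C_0\sqrt r,\sqrt r\big)\qquad(0\leq r\leq t_1-s).
\]
Lemma \ref{harnack}, rescaled to $[s,t_1]$ with $K=5C_0+1$, bounds $\int_{I_-}\rho$ at time $t_1-\tau_0$. The same holds for $I_+$. By \eqref{balance},
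\begin{equation}\label{D0}
D(t_1-\tau_0)\leq C.
\end{equation}

\step{Step 2: Rescaling.}
If \eqref{Dk} fails for some exponent, then for a larger integer $k$ there is a sequence of solutions with $\tau\to0$ and $\tau^{-k}D(t_1-\tau)\to\infty$. Let $\sigma$ maximize $\sigma^{-k}D(t_1-\sigma)$ over $[\tau,\tau_0]$. By \eqref{D0}, $\sigma\to0$. Until the end of Step 5 we use the variables $(t-t_1)/\sigma$ and $(x-h(t_1))/\sqrt\sigma$, keeping the names $t,x,h,\ph$. We pass freely to subsequences. The walls are now at points $x_\pm$ with $a_0/2\leq\sqrt\sigma|x_\pm|\leq1$. Set $d=D(t_1-\sigma)/\sqrt\sigma$. Then $d/\sigma^k\to\infty$ and $d\leq C/\sqrt\sigma$. Writing $O(\sigma^\infty)$ for quantities smaller than every power of $\sigma$, we have
\begin{gather}
|h(t)|\leq C_0\sqrt{|t|}\quad(t\leq0),\qquad\|\psi(0)\|_\infty=O(\sigma^\infty),\label{r1}\\
2\int_{-1}^0\|\ph_x\|^2=d+O(\sigma^\infty),\qquad2\int_{-R}^0\|\ph_x\|^2\leq R^kd\quad(1\leq R\leq\tau_0/\sigma).\label{r2}
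\end{gather}

\step{Step 3: Estimates away from the particle.}
Fix $c>0$ with $2c\leq\tau_0$ and $C_0\sqrt{2c}<1/2$. Let $x\in[x_-,x_+]$ with $|x|\geq1$. After even reflection at the wall, $\ph$ solves the heat equation in $(-2cx^2,0]\times(x-|x|/2,x+|x|/2)$. By \eqref{r2} and the interior estimates,
\[
|\partial_x^j\ph|\leq C_j\sqrt d\,|x|^{k-j}\quad(j\geq1)\qquad\text{on }[-cx^2,0]\times[x-|x|/4,x+|x|/4].
\]
Interpolating with \eqref{r1}, we see that all space derivatives of $\psi$ at $(0,x)$ are $O(\sigma^\infty)$. Taylor's formula in time at order $k$, with $\partial_t=\partial_x^2$, gives
\begin{equation}\label{far}
|\psi(t,x)|+|\ph_x(t,x)|\leq C\sqrt d\,(1+|t|)^k|x|^{-k}\qquad(|x|\geq1,\ -cx^2\leq t\leq0).
\end{equation}
By \eqref{r2}, $\ph_x/\sqrt d$ converges locally uniformly, with its derivatives, in $\mathcal U=\{t\leq0,\ |x|>C_0\sqrt{|t|}\}$. The limit solves the heat equation and vanishes at $t=0$. By \eqref{far} and Theorem \ref{BU}, it vanishes for $t\in[-R,0]$ and $|x|$ large, for each $R$. By analyticity in $x$, it vanishes in $\mathcal U$. Integrating $\psi_t=\ph_{xx}$ from $t=0$, we conclude that
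\begin{equation}\label{vanish}
|\psi|+|\ph_x|=o(\sqrt d)\qquad\text{locally uniformly in }\mathcal U.
\end{equation}

\step{Step 4: The amplitude $d$ tends to zero.}
Let $R\geq2$ and $L>C_0\sqrt R$. Let $0\leq\zeta(x)\leq1$ be a cutoff equal to $1$ on $[-L,L]$. By \eqref{mass} and \eqref{vanish},
\begin{equation}\label{locmass}
\int(\rho(t)-1)\zeta=2\int_t^0\!\!\int\ph_x^2\zeta+o(1+d)\qquad\text{uniformly for }t\in[-R,0].
\end{equation}
So in each chamber $\ph/\sqrt{1+d}$ satisfies the hypotheses of Lemma \ref{compact} on $J=(-2,-1)$, with the constant $\lim(1+d)^{-1/2}$. Therefore $\int_J\int(\rho-1)_+\zeta=o(1+d)$. Integrating \eqref{locmass} over $J$, we get $\int_{-1}^0\int_{-L}^L\ph_x^2=o(1+d)$. For $L$ large, \eqref{far} bounds the integral over $|x|>L$ by $Cd/L$. Thus $d\leq o(1+d)+Cd/L$, and so $d\to0$.

Now $\ph_x\to0$ in $L^2$ on bounded time intervals, and $\ph$ is locally bounded in $L^2$ by \eqref{locmass}. Let $\zeta\geq0$ be a nonzero bump supported in $(-r,0)$. By \eqref{mass}, $\int_{I_-(t)}\rho\zeta\to\int\zeta>0$ locally uniformly in $t\leq0$, which forces $h(t)>-r$. The other chamber gives $h(t)<r$. Hence $h\to0$ locally uniformly. The argument of Step 3 now shows that \eqref{vanish} holds locally uniformly in $\{t\leq0,\ x\neq0\}$.

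\step{Step 5: Contradiction.}
We integrate \eqref{test}, with $\zeta=e^t\cos x$, over $(-\sigma^{-1/2},0)$. All time integrals in this step are over that interval unless stated otherwise. The terms at the two end times are $O(\sigma^\infty)$, by \eqref{D0} and \eqref{r1}. By \eqref{far}, the wall terms are $O(\sqrt d\,\sigma^{k/2})=o(d)$. So
\begin{equation}\label{contra}
2\iint e^t\ph_x^2\cos x=-\int e^t\jump\rho\sin h\,dt+o(d).
\end{equation}
We have $\iint_{|x|>1}e^t\ph_x^2=o(d)$: use \eqref{r2} for large $|t|$, then \eqref{far} for large $|x|$, and Step 4 on the remaining compact set. Hence the left side of \eqref{contra} is at least $(e^{-1}\cos1-o(1))\,d$.

We now show that the right side is $o(d)$. Set
\[
L(t)=\sqrt{(1+|t|)/c},\qquad\Psi(t)=\sup_{|x|\leq L(t)+1}|\psi(t,x)|,
\]
and let $P(t)$ denote any function of the form $C(1+|t|)^C$. Integrating $\ph_x$ from $\pm L(t)$ and using \eqref{far}, we get $\Psi\leq P(\sqrt d+\|\ph_x\|)$. Moreover $\int_{-R}^0\Psi^2=o(d)$ for each $R$. Indeed, for any fixed $r>0$, Step 4 gives $\Psi\leq o(\sqrt d)+\sqrt{2r}\,\|\ph_x\|$ on $[-R,0]$. Together with \eqref{r2}, these two facts give
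\begin{equation}\label{Psi}
\int e^tP\,\Psi^2\,dt=o(d).
\end{equation}
Next we integrate \eqref{mass} for $I_-$ over $(t,0)$, with a fixed cutoff that vanishes for $x<-L(t)-1$ and equals $1$ for $x>-L(t)$. By \eqref{r2} and \eqref{far}, and since $d\leq1$, we obtain $|h|\leq P(\Psi+\Psi^2+\sqrt d)$. Hence $|\sin h|\leq\min(1,|h|)\leq P(\Psi+\sqrt d)$. Since $|\jump\rho|\leq4\Psi+2\Psi^2$,
\[
|\jump\rho\sin h|\leq P\,(\Psi^2+\Psi\sqrt d).
\]
By \eqref{Psi}, the right side of \eqref{contra} is $o(d)$. This contradiction proves \eqref{Dk}.

\step{Step 6: From $D$ to $N$.}
We return to the original variables and set $r=\tau^{2k+1}$. For $\tau$ small, $\|\psi(t_1)\|_\infty\leq r^5$, and $D\leq r^5$ on $[t_1-\tau,t_1]$ by \eqref{Dk} with a larger exponent. Let $t$ be in this interval. Let $\zeta$ be the tent function of height $1$ on $(h(t_1)-r,h(t_1))$. Since $\|\ph\|^2=1+D\leq2$, \eqref{mass} gives
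\[
\int_{I_-(t)}\rho\zeta\geq r/4-Cr^{3/2}>0.
\]
With the same argument for $I_+$, this shows that $|h(t)-h(t_1)|<r$. Now take a cutoff $0\leq\chi(x)\leq1$ with $|\chi'|\leq1/r$, equal to $0$ for $|x-h(t_1)|\leq r$ and to $1$ for $|x-h(t_1)|\geq2r$. Then $\frac d{dt}\int\psi\chi=-\int\ph_x\chi'$, so $\int\psi(t)\chi\geq-Cr$. Since $\psi\geq-1$, we get $\int\psi(t)\geq-Cr$. By \eqref{balance}, $N^2=D-2\int\psi\leq Cr\leq\tau^{2k}$.
\end{proof}

\section{A quadratic estimate at an adapted frequency}\label{sec:quad}
In this section we prove Proposition \ref{back}. We consider a solution that stops at $a\in[a_0,1-a_0]$ and a large integer $n$ adapted to $a$. We set $\kappa=\pi n$, $\lambda=\kappa^2$ and $\eta=h-a$. Let $\theta(t)$ be Lipschitz, with compact support in $(0,\infty)$, $0\leq\theta\leq1$ and $|\theta'|\leq\kappa$. We write
\begin{gather*}
H^2=\|\psi\|^2+\|\ph_x\|^2,\qquad\mathcal I[f]=\int\theta^2e^{\lambda t}f\,dt,\\
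X=\mathcal I[H^2],\qquad Y=\int_{\{\theta'\neq0\}}e^{\lambda t}N\,dt+\dist{na}^2\,\mathcal I[1].
\end{gather*}

\begin{Lemma}\label{quad}
There is $C=C(a_0)$ such that, if $n\geq C$, $\dist{na}\leq\kappa^{-15}$ and $N\leq\kappa^{-15}$ on the support of $\theta$, then $X\leq\kappa^CY$.
\end{Lemma}

\begin{proof}
We call a quantity \emph{negligible} if its absolute value is at most $C\kappa^{-5}X+\kappa^CY$. Set $r=\kappa^{-14}$. On the support of $\theta$ we have $|\eta|\leq6N<r$ and $\|\psi\|_\infty\leq CH$.

\step{Step 1: The basic identity.}
We use \eqref{test} with $\zeta=e^{\lambda t}\cos(\kappa(x-a))$, multiply by $\theta^2$ and integrate. The left side is $O(\kappa Y)$. The wall terms are $O(\kappa\dist{na}\,\mathcal I[H+H^2])$, which is negligible. Hence $\mathcal I[Q_-+Q_+]$ is negligible, where
\[
Q_\pm=2\int_{I_\pm}\ph_x^2\cos(\kappa(x-a))\,dx\pm\kappa\sin(\kappa\eta)\big(\rho(t,h^\pm)-1\big).
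\]
The reflection $x\mapsto1-x$ exchanges $Q_-$ and $Q_+$, so we only estimate $Q_-$.

\step{Step 2: Reduction to a fixed interval.}
Set $L=a-r$, $f(t)=\psi(t,L)$ and $M(t)=\int_0^L\psi$. Using \eqref{balance} for the second relation, we have
\begin{gather*}
\rho(t,h^-)-1=2f+O(\sqrt rH+H^2),\qquad\eta=-2M+O(D+rH),\\
\kappa\sin(\kappa\eta)=\lambda\eta+O(\kappa^4|\eta|^3).
\end{gather*}
Since $|\eta|\leq\min(r,6H)$ and $\lambda\sqrt r=\kappa^{-5}$, it follows that
\[
-\kappa\sin(\kappa\eta)\big(\rho(t,h^-)-1\big)=4\lambda Mf+O(\kappa^{-5}H^2+\kappa^9D^2).
\]
As $D'=-2\|\ph_x\|^2$, an integration by parts gives $\lambda\,\mathcal I[D]\leq2X+6\kappa Y$. Since $D\leq3\kappa^{-15}$, the term $\kappa^9\mathcal I[D^2]$ is negligible. On the fixed interval $(0,L)$ we have
\[
\frac d{dt}\int_0^L\psi^2\zeta=-2\int_0^L\ph_x^2\zeta+\Big[2\psi\ph_x\zeta-\psi^2\zeta_x\Big]_0^L.
\]
After multiplication by $\theta^2$ and integration, the left side and the terms $\psi^2\zeta_x$ are negligible. So is $(1-\cos(\kappa r))\lambda\,\mathcal I[Mf]$. Also $\cos(\kappa(x-a))\geq1/2$ on $(L,h)$. Therefore, up to negligible terms,
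\begin{equation}\label{Q}
\mathcal I[Q_-]\geq\mathcal I\Big[\int_L^h\ph_x^2\Big]+2\cos(\kappa r)\,\mathcal I\big[f\,(\ph_x(t,L)+2\lambda M)\big].
\end{equation}

\step{Step 3: Positivity of the multiplier.}
For $\omega\in\mathbb R$, let $z=\alpha+i\beta$ satisfy $z^2=i\omega-\lambda/2$ and $\alpha\geq0$. We claim that
\begin{equation}\label{symbol}
S(\omega):=\operatorname{Re}\Big[\Big(z+\frac{2\lambda}z\Big)\tanh(zL)\Big]\geq c(1+\alpha),\qquad|\cosh(zL)|\geq\frac c\kappa\,e^{\alpha L},
\end{equation}
with $c=c(a_0)>0$. By conjugation we may assume that $\beta>0$. Then $\beta^2=\alpha^2+\lambda/2$. With $\varrho=2\lambda/|z|^2$,
\[
S=\frac{(\varrho+1)\,\alpha\sinh(2\alpha L)+(\varrho-1)\,\beta\sin(2\beta L)}{\cosh(2\alpha L)+\cos(2\beta L)},
\]
and the denominator equals $2|\cosh(zL)|^2$. Since $n$ is adapted to $a$, we have $\sin(\sqrt2\kappa L)\geq1/\kappa$. Since $0\leq\beta(\beta-\kappa/\sqrt2)\leq\alpha^2$, this gives
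\begin{equation}\label{sine}
\beta\sin(2\beta L)\geq\tfrac12-2L\alpha^2\geq\tfrac12-\alpha\sinh(2\alpha L).
\end{equation}
If $\alpha\leq1/4$, then $\sin(2\beta L)\geq3/(8\kappa)$ by \eqref{sine}, so the denominator is at least $c\kappa^{-2}$. If $\alpha\geq1/4$, it is at least $ce^{2\alpha L}$. This proves the second inequality in \eqref{symbol}.

If $\alpha\leq\kappa/2$, then $\varrho\geq2$, and by \eqref{sine} the numerator is at least $2\alpha\sinh(2\alpha L)+1/2$. If $\alpha\geq\kappa/2$, then $\varrho\leq2$ and $\beta\leq2\alpha$, so the numerator is at least $\alpha(\sinh(2\alpha L)-2)$. For large $n$, the first inequality follows in both cases.

\step{Step 4: Conclusion.}
Let $\Phi(\omega,x)$ and $G(\omega,x)$ be the unitary Fourier transforms in time of $\theta e^{\lambda t/2}\psi$ and $\theta'e^{\lambda t/2}\psi$, for $x\in[0,L]$. Set $F(\omega)=\Phi(\omega,L)$. Then
\[
z^2\Phi-\Phi_{xx}=G,\qquad\Phi_x(\omega,0)=0,\qquad\int\|G\|^2d\omega\leq\kappa^2Y,\qquad\int|F|^2d\omega\leq CX.
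\]
We write $\Phi=F\cosh(zx)/\cosh(zL)+\Phi_0$. The function $\Phi_0$ is obtained from $G$ through the Green function
\[
\frac{\cosh(z\min(x,y))\,\sinh(z(L-\max(x,y)))}{z\cosh(zL)}.
\]
By \eqref{symbol}, $|\Phi_0|+|\partial_x\Phi_0|\leq C\kappa\|G\|$. By Plancherel's identity, $\mathcal I[f(\ph_x(t,L)+2\lambda M)]$ equals $\int S|F|^2d\omega$ up to an error $O(\kappa^4\sqrt{XY})$, which is negligible. Set
\[
A_-=\mathcal I\Big[\int_L^h\ph_x^2\Big]+\int(1+\alpha)|F|^2d\omega,
\]
and define $A_+$ in the same way for the other chamber. By Step 1, \eqref{Q} and \eqref{symbol}, $A_-+A_+$ is negligible.

On the other hand, by \eqref{symbol}, the squared $H^1(0,L)$ norm of $\cosh(zx)/\cosh(zL)$ is at most
\[
C\kappa^2\,\frac{(\kappa+\alpha)^2}{1+\alpha}\leq C\kappa^4(1+\alpha).
\]
Also $\int_L^h\psi^2\leq f^2+\int_L^h\ph_x^2$. Hence
\[
X\leq C\kappa^4(A_-+A_+)+\kappa^CY\leq C\kappa^{-1}X+\kappa^CY.
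\]
Since $X$ is finite, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{back}]
The condition $\Delta\geq0$ means that $\delta\leq e^{-\pi\kappa}$. So for large $n$, both $\delta$ and $\dist{na}$ are less than $\kappa^{-15}$. Suppose that the conclusion fails. By continuity there is $t_0$ such that
\[
\max(t_*,t_2-\Delta)<t_0<t_2,\qquad N(t_0)=\kappa^{-15},\qquad N\leq\kappa^{-15}\ \text{ on }[t_0,\infty).
\]
Let $\theta$ vanish outside $(t_0,t_2+4/\kappa)$, equal $1$ on $[t_0+1/\kappa,t_2+3/\kappa]$, and be affine on the two remaining intervals. By the definition of $\Delta$, $\delta e^{\lambda t_2}\leq e^{\lambda t_0-\pi\kappa}$. Therefore
\[
Y\leq e^{\lambda t_0+\kappa}+2\delta e^{\lambda t_2+4\kappa}\leq3e^{\lambda t_0+\kappa}.
\]
By Lemma \ref{quad}, there is $t_1\in[t_0+2/\kappa,t_0+3/\kappa]$ with $\|\psi(t_1)\|_\infty^2\leq\kappa^Ce^{-\kappa}$. For large $n$ this gives $\|\psi(t_1)\|_\infty\leq e^{-\kappa/3}$. Proposition \ref{abrupt}, with $\tau=3/\kappa$ and $k=16$, yields $N(t_0)\leq(3/\kappa)^{16}<\kappa^{-15}$. This is a contradiction.
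\end{proof}

\section{Control of the low frequencies}\label{sec:low}
It remains to prove Proposition \ref{onestep}. We solve a moment problem by a series of derivatives of a Gevrey function, as in \cite{LMR}.

\begin{proof}[Proof of Proposition \ref{onestep}]
Let $\Gamma$ denote the factor in parentheses in the definition of $K$.

\step{Step 1: The linearized system.}
Set $\widehat w(s)=\int_0^\tau e^{-st}w(\tau-t)\,dt$. Let $v$ be the coefficient of $V^\pm$ along $\sqrt2\sin(k\pi y)$, and let $\mu\in\Sigma(a)$ be its decay rate. For \eqref{lin} we have
\[
v(\tau)=e^{-\mu\tau}v(0)\pm\frac{\sqrt2(-1)^{k+1}}{k\pi}\,\widehat w(\mu),
\]
as well as $\eta'(\tau)=\eta'(0)+\widehat w(0)$ and $\eta(\tau)=\eta(0)+\tau\eta'(0)-\widehat w'(0)$. Consider the entire function
\[
P(s)=\frac{\sin(a\sqrt s)\,\sin((1-a)\sqrt s)}{s}.
\]
It vanishes on $\Sigma(a)$, and $P(0)=a(1-a)$. At $\mu=(k\pi/L)^2$ we have $|P'(\mu)|=L|\sin\sqrt\mu|/(2\mu^{3/2})$. Since $K<\infty$, each $\mu<\Lambda$ is a simple zero and corresponds to a single mode.

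We want $\eta(\tau)=\eta'(\tau)=0$, $v(\tau)=0$ for $\mu<\Lambda$, and $\widehat w(\mu)=0$ for $\mu\geq\Lambda$. These conditions imply $|Z(\tau)|\leq e^{-\Lambda\tau}|Z(0)|$. They prescribe values $\widehat w(\mu)=w_\mu$ with $|w_\mu|\leq Ce^{-\mu\tau}|Z(0)|$ for $\mu<\Lambda$, and values of size $O(|Z(0)|)$ for $\widehat w(0)$ and $\widehat w'(0)$.

Let $\chi\geq0$ be a Gevrey bump of integral $1$, supported in $(0,\tau/2)$, with $|\chi^{(j)}|\leq(C/\tau)^{j+1}j!^{3/2}$. Its Laplace transform satisfies $\widetilde\chi(\mu)\geq e^{-\mu\tau/2}$. Define
\[
F(s)=(b_0+b_1s)P(s)+\sum_{\mu<\Lambda}\frac{w_\mu}{\mu^2P'(\mu)\widetilde\chi(\mu)}\,\frac{s^2P(s)}{s-\mu}.
\]
For suitable $b_0,b_1=O(|Z(0)|)$, the product $F\widetilde\chi$ takes all the prescribed values. We have $|s^2P(s)/(s-\mu)|\leq Ce^{2\sqrt{|s|}}$ uniformly in $\mu$; for $|s-\mu|\leq1$ this follows from the maximum principle. Hence $|F(s)|\leq C\Gamma|Z(0)|e^{2\sqrt{|s|}}$. By Cauchy's estimates, the Taylor coefficients of $F$ satisfy $|F_j|\leq C\Gamma|Z(0)|e^{2j}/j!^2$. The control defined by $w(\tau-t)=\sum_jF_j\chi^{(j)}(t)$ therefore satisfies
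\[
\widehat w=F\widetilde\chi,\qquad\|w\|_\infty\leq e^{C/\tau^2}\,\Gamma\,|Z(0)|.
\]
For $\Lambda=\infty$, this proves the null controllability of \eqref{lin}.

\step{Step 2: The nonlinear system.}
We prescribe $h''=w$ with the same $w$, and set $R=|Z(0)|+\|w\|_{L^2}$. After enlarging the constant in $K$, the assumption $K|Z(0)|\leq1$ makes $R$ as small as we wish. On $[0,\tau]$ we have $|\eta|+|\eta'|\leq CR$. Let
\[
\mathcal E=L^2(0,\tau;H^2)\cap H^1(0,\tau;L^2)\cap C^0([0,\tau];H^1_0),
\]
with the sum of the three norms. Equation \eqref{V} differs from the corresponding equation in \eqref{lin} by terms whose $L^2(0,\tau;L^2)$ norm is at most $C(R+\|V\|_{\mathcal E})\|V\|_{\mathcal E}$, with the analogous Lipschitz bound. Maximal regularity for the heat equation holds in $\mathcal E$ with a constant independent of $\tau\leq1$. The contraction principle gives solutions with $\|V^\pm\|_{\mathcal E}\leq CR$, at distance at most $CR^2$ from the linear ones. Finally, $g=mw-\jump{\partial_xu}(t,h(t))$ satisfies $\|g\|_{L^2(0,\tau)}\leq CR$ by the trace inequality. Enlarging the constant in $K$ once more gives the stated estimates.
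\end{proof}

\begin{thebibliography}{99}
\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa and C. Urbani. Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control. \emph{NoDEA Nonlinear Differential Equations Appl.} 29, 2022.
\bibitem{CMRT} N. C\^indea, S. Micu, I. Roven\c ta and M. Tucsnak. Particle supported control of a fluid-particle system. \emph{J. Math. Pures Appl.} 104, 2015.
\bibitem{Coron} J.-M. Coron. Some open problems on the control of nonlinear partial differential equations. \emph{Contemp. Math.} 446, 2007.
\bibitem{CKN} J.-M. Coron, A. Koenig and H.-M. Nguyen. On the small-time local controllability of a KdV system for critical lengths. \emph{J. Eur. Math. Soc.} 26, 2024.
\bibitem{Davies} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.} 109, 1987.
\bibitem{Dol} S. Dolecki. Observability for the one-dimensional heat equation. \emph{Studia Math.} 48, 1973.
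\bibitem{DF} A. Doubova and E. Fern\'andez-Cara. Some control results for simplified one-dimensional models of fluid-solid interaction. \emph{Math. Models Methods Appl. Sci.} 15, 2005.
\bibitem{ESS} L. Escauriaza, G. Seregin and V. \v Sver\'ak. Backward uniqueness for the heat operator in half-space. \emph{Algebra i Analiz} 15(1):201--214, 2003.
\bibitem{FR} H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.} 43, 1971.
\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero. Null controllability of the Burgers system with distributed controls. \emph{Systems Control Lett.} 56, 2007.
\bibitem{GI} S. Guerrero and O. Yu. Imanuvilov. Remarks on global controllability for the Burgers equation with two control forces. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 24, 2007.
\bibitem{LMR} B. Laroche, P. Martin and P. Rouchon. Motion planning for the heat equation. \emph{Internat. J. Robust Nonlinear Control} 10, 2000.
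\bibitem{LTT} Y. Liu, T. Takahashi and M. Tucsnak. Single input controllability of a simplified fluid-structure interaction model. \emph{ESAIM Control Optim. Calc. Var.} 19, 2013.
\bibitem{Marbach} F. Marbach. An obstruction to small time local null controllability for a viscous Burgers' equation. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 51, 2018.
\bibitem{Mnotes} F. Marbach. Time-iteration methods for controllability. arXiv:2602.19272, 2026.
\bibitem{NT} H.-M. Nguyen and M.-N. Tran. On the local null controllability of a viscous Burgers' system in finite time. arXiv:2507.07442, 2025.
\bibitem{RRT} M. Ramaswamy, A. Roy and T. Takahashi. Remark on the global null controllability for a viscous Burgers-particle system with particle supported control. arXiv:2004.05626, 2020.
\bibitem{TX} M. Tucsnak and Z. Xu. Global exponential stabilization for a simplified fluid-particle interaction system. arXiv:2501.11446, 2025.
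\bibitem{VZ} J. L. V\'azquez and E. Zuazua. Large time behavior for a simplified 1D model of fluid-solid interaction. \emph{Comm. Partial Differential Equations} 28, 2003.
\bibitem{Yoc} J.-C. Yoccoz. Th\'eor\`eme de Siegel, nombres de Bruno et polyn\^omes quadratiques. \emph{Ast\'erisque} 231, 1995.
\end{thebibliography}
\end{document}
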